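# Nearly tight inapproximability of multicuts in trees with many cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multicut problems in which the edges are partitioned into R classes, each with its own cardinality bound, R being part of the input. The load of a multicut is the smallest factor by which the bounds must be multiplied for the multicut to satisfy them. In paths, cycles and stars, the minimum load can be approximated within a factor 2. We prove that in rooted trees with m arcs it is $\mathcal{NP}$-hard to approximate within $(\ln m)^{1-\varepsilon}$, for every fixed $\varepsilon>0$. This holds even if all bounds are 1 and the task is to separate the root from the leaves. We also give a polynomial $O(\log R/\log\log R)$-approximation algorithm for all trees, directed or not. Hence, unless $\mathcal P=\mathcal{NP}$, the best ratio in trees is $(\log R)^{1-o(1)}$. Finally, for unit bounds and classes of at most f arcs (f fixed), it is $\mathcal{NP}$-hard in rooted trees to beat the ratio f obtained by cutting every arc.

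*Key words:* Multicut, Cardinality Constraints, Rooted Trees, Laminar Families, Inapproximability

## 1 Introduction

In (3), Bentz, Costa, Derhy and Roupin ask which polynomial cases of the minimum multicut problem survive the addition of a cardinality constraint or of further criteria. They find that one cardinality constraint is harmless in paths and cycles but makes the problem strongly $\mathcal{NP}$-hard in directed stars, and they leave rooted trees open. They also show that the multicriteria problem R-CriMultiCut is strongly $\mathcal{NP}$-complete in paths when R is not bounded. These results concern bounds that must be met exactly, so they leave room for algorithms that exceed each bound by a small factor. We determine how small this factor can be in trees, up to lower-order terms, when the criteria are cardinality constraints on disjoint sets of edges.

Let $G=(V,E)$ be a graph with m edges (or arcs) and k source-sink pairs $(s_i,t_i)$. A multicut is a set of edges meeting every (directed) path from $s_i$ to $t_i$, for all i. We are also given a partition of E into nonempty *classes* $E_1,\dots,E_R$ and positive integers $p_1,\dots,p_R$. The *load* of $C\subseteq E$ is
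$$\lambda(C)=\max_{1\le j\le R}\frac{|C\cap E_j|}{p_j},$$
and MinLoadMultiCut asks for a multicut of minimum load. Deciding whether the minimum is at most 1 is the case of R-CriMultiCut in which the j-th criterion is the indicator function of $E_j$ (zero costs being allowed). Constraints of this kind were studied from the parameterized point of view by Kratsch et al. (14).

A *root-leaf instance* is a rooted tree, with arcs directed away from the root, in which the root must be separated from every leaf. For fixed R, such instances are solved by a routine dynamic program that counts the cut arcs of each class. Throughout the paper, R is part of the input.

Three lines of earlier work are close to ours.

First, MinLoadMultiCut in trees is a case of set cover with group budgets. This gives an $O(\log k)$-approximation, and so an $O(\log m)$-approximation (6; 9). Root-leaf instances correspond to laminar set systems, to which the usual hardness results for set cover do not apply.

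Second, root-leaf instances whose classes are the levels of the tree, with equal bounds, form the problem Resource Minimization for Fire Containment on trees. It is $\mathcal{NP}$-hard to approximate within a factor smaller than 2 (13). Its approximation ratio was brought from $O(\log^* m)$ (5) to 12 (1), and recently to 2 (4). To our knowledge, no lower bound larger than 2 was known for arbitrary classes.

Third, for general criteria, hardness within $\log^{1-\varepsilon}R$ holds already in paths, unless $\mathcal{NP}$ has quasi-polynomial algorithms. This follows from results on robust representatives selection (12). There, one edge is charged to many criteria at once. This feature is essential, since with disjoint classes paths admit a 2-approximation.

Our results are presented in three sections.

Section 2 contains the main result: MinLoadMultiCut is $\mathcal{NP}$-hard to approximate within $(\ln m)^{1-\varepsilon}$ on root-leaf instances with unit bounds. Thus the constant ratios known for levels do not extend to arbitrary classes, unless $\mathcal P=\mathcal{NP}$. We also obtain the exact threshold for unit bounds and classes of bounded size.

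Section 3 gives an $O(\log R/\log\log R)$-approximation algorithm for all trees and an example with a matching integrality gap. Since $R\le m$, the exponent of our lower bound is optimal.

Section 4 records, for comparison, the factor 2 in paths, cycles and stars.

## 2 Inapproximability in rooted trees

We use reductions from Label Cover. An instance $\Gamma$ consists of a bipartite multigraph $(U,W,F)$ without isolated vertices, an alphabet $\Sigma$ of L labels, and a partial map $\pi_e:\Sigma\to\Sigma$ for each $e\in F$. We write $u(e)\in U$ and $w(e)\in W$ for the endpoints of e. A labelling $\sigma:U\cup W\to\Sigma$ *satisfies* e if $\pi_e(\sigma(u(e)))$ is defined and equal to $\sigma(w(e))$. The largest fraction of edges satisfied by one labelling is denoted by $\mathrm{val}(\Gamma)$.

**Theorem 1 (Moshkovitz and Raz; Dinur and Steurer)** *There is a constant $c\ge1$ with the following property. Given a 3-Sat formula of size n and integers $z\ge2$ and $\ell\ge1$, one can construct an instance $\Gamma$ with $|F|\le(nz)^{c\ell}$ and $\ln L\le\ell z^c$, in time polynomial in $(nz)^\ell$ and $\exp(\ell z^c)$. If the formula is satisfiable then $\mathrm{val}(\Gamma)=1$, and otherwise $\mathrm{val}(\Gamma)\le z^{-\ell}$.*

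This statement combines two results. For any $\delta>0$, possibly depending on n, the reduction of (16) gives value 1 or at most $\delta$, with $n^{1+o(1)}\mathrm{poly}(1/\delta)$ edges and $\ln L\le \mathrm{poly}(1/\delta)$. By (8, Corollary 1.3), the $\ell$-fold parallel repetition of an instance of value at most $\delta$ has value at most $(4\delta)^{\ell/4}$. We take $\delta=1/(4z^4)$.

Fix $\Gamma$ and two integers $f\ge2$ and $r\ge2$. The integer f is the load that we want to force. We assume $L\ge f$, adding if necessary labels on which all the maps are undefined. All the bounds $p_j$ will be equal to 1. In a rooted tree, a vertex *survives* a set C of arcs if its path from the root avoids C.

The construction has three steps. The first associates a short list of labels with each vertex of U, whenever fewer than f arcs per class are cut. The second finds r surviving leaves whose lists contradict each other. The third lets the subtrees below these leaves share their classes, and repeats the argument inside them.

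### 2.1 Selection trees

**Definition 2** *The selection tree S is a rooted tree in which each vertex v carries a nonempty set $A(v)\subseteq\Sigma$. The root carries $\Sigma$. If $|A(v)|<f$, then v is a leaf. Otherwise, we split $A(v)$ into f parts $A_1,\dots,A_f$ whose sizes differ by at most one, and v has f children, carrying $A(v)\setminus A_1,\dots,A(v)\setminus A_f$. The f arcs leaving v form one class.*

**Proposition 3** *The height h of S is at most $2f\ln L$. Moreover:*

*(a) for each $\alpha\in\Sigma$, there is a set $C(\alpha)$ of load at most 1 such that $\alpha\in A(v)$ for every vertex v that survives $C(\alpha)$;*

*(b) if $\lambda(C)<f$, then some leaf survives C.*

**PROOF.** At an inner vertex v, each part has at least $\lfloor |A(v)|/f\rfloor\ge |A(v)|/(2f)$ elements. So, for an inner vertex v of depth i, we have $2\le |A(v)|\le L\exp(-i/(2f))$. Hence $h\le 2f\ln(L/2)+1\le2f\ln L$.

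For (a), note that an inner vertex whose set contains $\alpha$ has exactly one child whose set does not. We put the arc leading to this child in $C(\alpha)$.

For (b), every inner vertex has an outgoing arc outside C. We follow such arcs from the root. □

### 2.2 Groups of conflicting leaves

For each $u\in U$ we take a copy $S_u$ of S, with its own classes. Let T be the tree obtained by identifying the roots of these copies.

We now compare r neighbours of a vertex of W, as in the set cover reductions of Feige (10) and Moshkovitz (15). Let q be a prime with $\max(|F|,r)\le q\le2\max(|F|,r)$. For $w\in W$, let $F_w$ be the set of edges incident to w and let $D_w=|F_w|$. Fix a map $\varphi_w:\mathbb Z_q\to F_w$ under which each edge has at most $\lceil q/D_w\rceil\le 2q/D_w$ preimages. Each $(y_0,y_1)\in\mathbb Z_q^2$ defines a *test at w*, namely the sequence $(e_1,\dots,e_r)$ with $e_i=\varphi_w(y_0+iy_1)$.

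A *group* is a sequence $(v_1,\dots,v_r)$ of leaves of T for which there is a test $(e_1,\dots,e_r)$ such that:

- $v_i$ is a leaf of $S_{u(e_i)}$ for each i;
- the sets $\pi_{e_1}(A(v_1)),\dots,\pi_{e_r}(A(v_r))$ are pairwise disjoint.

The leaves of a group need not be distinct.

**Proposition 4** *(a) If $\mathrm{val}(\Gamma)=1$, there is a set C of arcs of T with $\lambda(C)\le1$ such that, in each group, $v_i$ survives C for at most one index i.*

*(b) If $\mathrm{val}(\Gamma)<1/(2r^2f^2)$ and C is a set of arcs of T with $\lambda(C)<f$, then all the leaves of some group survive C.*

**PROOF.** (a) Let $\sigma$ satisfy every edge, and cut $C(\sigma(u))$ in each $S_u$. Consider a group arising from a test $(e_1,\dots,e_r)$ at w. If $v_i$ survives, then $\sigma(u(e_i))\in A(v_i)$, so $\sigma(w)\in\pi_{e_i}(A(v_i))$. By disjointness, this happens for at most one i.

(b) By Proposition 3, we can choose a surviving leaf in each $S_u$. Let $A_u$ be its set, so that $1\le|A_u|<f$, and put $B_e=\pi_e(A_{u(e)})$ for $e\in F$. Suppose that no group consists of surviving leaves. Then every test $(e_1,\dots,e_r)$ has two indices $i<j$ with $B_{e_i}\cap B_{e_j}\ne\emptyset$.

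Fix $w\in W$. Let $N_w$ be the number of ordered pairs $(e,e')\in F_w^2$, with $e=e'$ allowed, such that $B_e\cap B_{e'}\ne\emptyset$. Choose $(y_0,y_1)$ uniformly at random. Since q is prime and $r\le q$, the pair $(y_0+iy_1,\,y_0+jy_1)$ is uniform on $\mathbb Z_q^2$ whenever $1\le i<j\le r$. So $(e_i,e_j)$ takes any given value with probability at most $4/D_w^2$. The union bound gives
$$1\le\binom r2\frac{4N_w}{D_w^2}\le\frac{2r^2N_w}{D_w^2}.$$
Thus there is $e'\in F_w$ such that $B_{e'}$ meets $B_e$ for at least $D_w/(2r^2)$ edges $e\in F_w$. Since $|B_{e'}|<f$, some label belongs to $B_e$ for at least $D_w/(2r^2f)$ edges $e\in F_w$. Let $\sigma(w)$ be this label.

Now choose each $\sigma(u)$ uniformly in $A_u$. An edge e with $\sigma(w(e))\in B_e$ is satisfied with probability at least $1/f$. The expected number of satisfied edges is therefore at least $\sum_w D_w/(2r^2f^2)=|F|/(2r^2f^2)$, a contradiction. □

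### 2.3 Nested copies with shared classes

We define instances $I_0,I_1,\dots$, each of which is a rooted tree whose root must be separated from a set of sinks. Nested copies competing for the same resources were used by Chuzhoy and Naor (7) for congestion and scheduling problems.

The instance $I_0$ is a single arc, whose head is a sink. To obtain $I_{d+1}$, we start from T. For each group $g=(v_1,\dots,v_r)$ and each index i, we add a new copy $I_d^{g,i}$ of $I_d$ and identify its root with $v_i$. The sinks of $I_{d+1}$ are those of the copies. Its classes are:

- the classes of T;
- for each group g and each class X of $I_d$, the union $X^g$ of the copies of X in $I_d^{g,1},\dots,I_d^{g,r}$.

Each arc thus belongs to exactly one class.

**Proposition 5** *(a) If $\mathrm{val}(\Gamma)=1$, then $I_d$ has a multicut of load at most 1.*

*(b) If $\mathrm{val}(\Gamma)<1/(2r^2f^2)$ and $r^d\ge f$, then every multicut of $I_d$ has load at least f.*

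**PROOF.** (a) We use induction on d, the case $d=0$ being clear. In $I_{d+1}$, we cut the set C of Proposition 4(a). In each copy $I_d^{g,i}$ whose root survives C, we also cut a multicut of load at most 1. This separates all the sinks from the root. For each g, arcs are cut in at most one of the r copies, so at most one arc of each class $X^g$ is cut.

(b) We prove a stronger statement by induction on d.

*Claim. Let $C_1,\dots,C_t$ be multicuts of $I_d$, not necessarily distinct. If $\sum_{a=1}^t|C_a\cap X|<f$ for every class X of $I_d$, then $t\,r^d<f$.*

For $d=0$, each $C_a$ contains the only arc, so $t<f$.

Assume the claim for d, and let $C_1,\dots,C_t$ satisfy its hypothesis in $I_{d+1}$. The union of these sets contains fewer than f arcs of each class of T. By Proposition 4(b), there is a group g whose leaves all survive this union. In particular, the same group g survives every $C_a$.

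It follows that, for all a and i, the restriction of $C_a$ to $I_d^{g,i}$ is a multicut of this copy. We regard it as a multicut $C_{a,i}$ of $I_d$. For each class X of $I_d$,
$$\sum_{a=1}^t\sum_{i=1}^r|C_{a,i}\cap X|=\sum_{a=1}^t|C_a\cap X^g|<f.$$
The induction hypothesis, applied to these $tr$ multicuts, gives $t\,r^{d+1}<f$. This proves the claim, and (b) is the case $t=1$. □

Let us bound the size of $I_d$. The tree T has at most $2|F|f^h$ arcs, and there are at most $|F|q^2f^{hr}$ groups, where $q\le 2r|F|$. If $m_d$ is the number of arcs of $I_d$, then $m_0=1$ and
$$m_{d+1}\le 2|F|f^h+4(r|F|)^3f^{hr}\,m_d.$$
Hence $m_d\le N$, where $N=\big(6(r|F|)^3f^{2rf\ln L}\big)^d$. The instance can be built in time polynomial in N, and
$$\ln N=O\big(d\,(\ln|F|+rf\ln f\ln L)\big).\tag{$*$}$$

Finally, we delete the vertices from which no sink can be reached, and we discard empty classes. This does not change the minimum load and yields a root-leaf instance. If there is no group at all, we output $I_0$ instead. By Proposition 4(b) with $C=\emptyset$, this cannot happen when $\mathrm{val}(\Gamma)<1/(2r^2f^2)$.

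### 2.4 Lower bounds for MinLoadMultiCut

We always apply Theorem 1 with $z^\ell>2r^2f^2$. In particular $\ln f\le \ell z^c$, so enlarging the alphabet to f labels preserves the bound on $\ln L$.

**Theorem 6** *For every fixed $\varepsilon\in(0,1)$, it is $\mathcal{NP}$-hard to distinguish between the following two cases for a root-leaf instance with m arcs and unit bounds:*

- *some multicut contains at most one arc of each class;*
- *every multicut contains more than $\max\{1,(\ln m)^{1-\varepsilon}\}$ arcs of some class.*

*Thus MinLoadMultiCut is $\mathcal{NP}$-hard to approximate in rooted trees within $(\ln m)^{1-\varepsilon}$, and hence within $(\ln R)^{1-\varepsilon}$.*

**PROOF.** Fix an integer d with $d/(d+2)>1-\varepsilon$. The hidden constants below may depend on d. Given a 3-Sat formula of sufficiently large size n, set
$$r=\big\lceil(\ln n)^{1/(d+2)}\big\rceil,\qquad f=r^d,\qquad z=\big\lceil r^{1/(2c)}\big\rceil,\qquad \ell=\lceil 2c(2d+4)\rceil.$$
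Let $\Gamma$ be given by Theorem 1, and construct $I_d$. We have $z^\ell\ge r^{2d+4}>2r^2f^2$. By Proposition 5, the minimum load is at most 1 if the formula is satisfiable, and at least f otherwise.

Since $\ell$ is a constant, $\ln|F|=O(\ln n)$ and $\ln L\le \ell z^c=O(\sqrt r)$. Therefore
$$rf\ln f\ln L=O(r^{d+3/2}\ln r)=O(r^{d+2})=O(\ln n).$$
By $(*)$, the reduction is polynomial and $\ln m=O(\ln n)$. Finally, $f\ge(\ln n)^{d/(d+2)}$, which exceeds $\max\{1,(\ln m)^{1-\varepsilon}\}$ for large n. □

Associate with each arc the set of leaves below it. Any two of these sets are disjoint or nested, and the multicuts are exactly the covers of the set of leaves. We obtain:

**Corollary 7** *Consider a laminar family of m sets (repetitions allowed), partitioned into classes. For every fixed $\varepsilon\in(0,1)$, it is $\mathcal{NP}$-hard to approximate within $(\ln m)^{1-\varepsilon}$ the smallest $\lambda$ such that some cover uses at most $\lambda$ sets of each class.*

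If the bounds are 1 and each class has at most f arcs, then cutting every arc is an f-approximation. This cannot be improved.

**Theorem 8** *Fix $f\ge2$. For root-leaf instances with unit bounds and at most f arcs per class, it is $\mathcal{NP}$-hard to distinguish minimum load 1 from minimum load f.*

**PROOF.** Take $r=f$, $d=1$, $z=2$ and $\ell=\lceil\log_2(4f^4)\rceil$, so that $z^\ell>2r^2f^2$. These parameters are constants, so the reduction is polynomial by $(*)$. The classes of T have f arcs and the classes $X^g$ have $r=f$ arcs. We conclude by Proposition 5. □

A stronger assumption brings the lower bound closer to the ratio of Section 3.

**Theorem 9** *Assume that $\mathcal{NP}\not\subseteq \mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. There is a constant $\gamma>0$ such that no polynomial algorithm for MinLoadMultiCut achieves, for all large m, the ratio $\gamma\ln m/(\ln\ln m)^3$ on root-leaf instances. Likewise, none achieves $\gamma\ln m/(\ln\ln m)^2$ in directed trees, or in undirected trees.*

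**PROOF.** Take $r=z=2$, $d=\lceil\log_2\ln n\rceil$, $f=2^d$ and $\ell=2d+4$. Then $z^\ell=16f^2>2r^2f^2$. Moreover, $\ln|F|=O(fd)$ and $\ln L=O(d)$.

The instance $I_d$ has minimum load at most 1 or at least f, according to whether the formula is satisfiable. By $(*)$, $\ln N=O(f\ln^3f)$, so the reduction is quasi-polynomial. The function $x/\ln^3x$ is increasing for large x, so $\ln m/(\ln\ln m)^3=O(f)$ for all large $m\le N$. Instances of bounded size can be solved exactly. This proves the first statement.

For the second, let $T^+$ be a copy of T and let $T^-$ be a copy with all arcs reversed, each with its own classes. We identify their roots. For each group $(v_1,v_2)$, we create a pair whose source is the copy of $v_1$ in $T^-$ and whose sink is the copy of $v_2$ in $T^+$.

If the formula is satisfiable, cutting the set of Proposition 4(a) in both copies gives a multicut of load at most 1. Otherwise, consider a set of arcs of load less than $f/2$. The union of its two halves, viewed in T, has load less than f. By Proposition 4(b), some pair remains connected. So the minimum load is at least $f/2$.

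Here $m\le4|F|f^h$, so $\ln m=O(f\ln^2f)$, and we conclude as before. Forgetting the orientations does not change the source-sink paths. □

**Remark** *Theorem 6 does not depend on the bounds being 1. The same gap between loads holds when all bounds equal any fixed integer p.*

Indeed, repeat each child p times in Definition 2, so that each class of S has $fp$ arcs. Let $I_0$ consist of p arcs of one class, leading from the root to p sinks. Parts (a) and (b) of Propositions 3, 4 and 5 keep their proofs, the hypothesis of the claim becoming $\sum_a|C_a\cap X|<fp$. In the size estimate, $f^h$ becomes $(fp)^h$ and $m_0=p$.

## 3 An approximation algorithm for trees

Let G be a tree, directed or not. We discard the pairs with no (directed) path from $s_i$ to $t_i$, assume that some pair remains, and denote by $P_i$ the path of the i-th pair. Orientations play no further role. Consider the linear system
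$$(LPload)\quad\begin{cases}\sum_{e\in P_i}x_e\ge1&\forall i\in\{1,\dots,k\}\\ \sum_{e\in E_j}x_e\le p_j&\forall j\in\{1,\dots,R\}\\ 0\le x_e\le 1&\forall e\in E.\end{cases}$$
In this system we allow the integers $p_j$ to be zero.

We need a standard rounding argument, due to Beck and Fiala (2) and Karp et al. (11). We include the proof of the form that we use.

**Proposition 10** *Consider finitely many items, each with an explicitly given probability distribution on finitely many nonnegative vectors of $\mathbb Q^R$. Suppose that the entries of each vector sum to at most $D$, where $D>0$. In polynomial time, one can choose one vector per item so that each coordinate of their sum exceeds its expectation by at most 2D.*

**PROOF.** We regard the probabilities as variables. Let $\Phi$ be the set of variables lying strictly between 0 and 1, and suppose $\Phi\neq\emptyset$. At most $|\Phi|/2$ items have a variable in $\Phi$. Call a coordinate *heavy* if its entries in the vectors indexed by $\Phi$ sum to more than 2D. Fewer than $|\Phi|/2$ coordinates are heavy.

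So there is a nonzero direction, supported on $\Phi$, that preserves the total probability of each item and the expectation of each heavy coordinate. We move in this direction until a variable reaches 0 or 1, and we repeat until $\Phi$ is empty. A coordinate keeps its expectation as long as it is heavy. Afterwards, its expectation increases by at most 2D in total. □

**Theorem 11** *Let $b\ge2$ be an integer and let $H=1+\lceil\log_bR\rceil$. If $(LPload)$ is feasible in a tree, one can find in polynomial time a multicut C with $|C\cap E_j|\le(24H+2b)\,p_j$ for all j.*

**PROOF.** Let x be a solution, and root the tree arbitrarily. We will only cut edges with $x_e>0$. The bound $p(e)$ of the class of such an edge is at least 1. For a set X of such edges, put $\|X\|=\sum_{e\in X}1/p(e)$, so that $\|X\|\le|X|$.

We first divide the tree into blocks. Let $\mu(e)$ be the sum of $x_{e'}/p(e')$ over the edges $e'$ with $x_{e'}>0$ that are equal to e or below e. Then $\mu(e)\le R$. The *rank* of e is the least integer $i\ge0$ with $\mu(e)\le b^i$. Ranks lie in $\{0,\dots,H-1\}$ and do not increase away from the root. We put an edge in the *block* of its parent edge if they have the same rank. Otherwise, or if it has no parent edge, it is the top edge of a new block. Each $P_i$ is then the union of at most 2H descending paths, each contained in one block.

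Give each edge e the length $4Hx_e$, and let $\eta(v)$ be the distance from the root to v. For an edge e joining u to its child v, let $J_e=[\eta(u),\eta(v))$. For a block K and a real number $\theta$, let
$$K(\theta)=\{e\in K:\theta\in J_e\}.$$
No edge of $K(\theta)$ is below another one. We set $D=b+8H$ and call $\theta$ *good for K* if $\|K(\theta)\|\le D$.

In every interval $[a,a+1)$, the values good for K have measure at least $1/2$. To see this, let $e_0$ be the top edge of K. If K has rank $i\ge1$, then $\sum_{e\in K(\theta)}\mu(e)\le\mu(e_0)\le b^i$, and each term exceeds $b^{i-1}$. So $|K(\theta)|\le b$, and every $\theta$ is good. If K has rank 0, then
$$\int\|K(\theta)\|\,d\theta\le4H\mu(e_0)\le4H,$$
and the values that are not good have measure at most $4H/D\le1/2$.

We create an item $(K,a)$ for each block K and each integer a with $0\le a<4Hm$. Its distribution is that of $K(\theta)$, where $\theta$ is uniform among the values of $[a,a+1)$ that are good for K. The set $K(\theta)$ changes only at the points $\eta(v)$, so this distribution can be computed in polynomial time.

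The density of $\theta$ is at most 2. Summed over all items, the expected number of selected edges of $E_j$ is therefore at most
$$2\sum_{e\in E_j}4Hx_e\le8Hp_j.$$
We represent a set X by the vector of the numbers $|X\cap E_j|/p_j$, for the indices j with $p_j\geq1$. Its entries sum to $\|X\|\le D$. Proposition 10 selects one set per item, and the union C of these sets satisfies
$$|C\cap E_j|\le(8H+2D)\,p_j=(24H+2b)\,p_j.$$

It remains to check that C is a multicut. Each $P_i$ has length at least 4H, so it contains a descending path Q of length at least 2 within one block K. The intervals $J_e$, $e\in Q$, partition an interval of length at least 2. This interval contains $[a,a+1)$ for some item $(K,a)$. The set selected for this item thus contains an edge of Q. □

**Corollary 12** *In trees, directed or not, MinLoadMultiCut has a deterministic polynomial $O(\log R/\log\log R)$-approximation algorithm.*

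**PROOF.** The optimal load $\lambda^*$ is of the form $a/p_j$ with $a\in\{1,\dots,m\}$. For each number $\lambda$ of this form, we solve $(LPload)$ with the bounds $\lfloor\lambda p_j\rfloor$. When it is feasible, we apply Theorem 11 with $b=\max\{2,\lceil\sqrt{\ln R}\,\rceil\}$. The system is feasible for $\lambda=\lambda^*$. So the best multicut found has load at most $(24H+2b)\lambda^*$, and $24H+2b=O(\log R/\log\log R)$. □

No rounding of $(LPload)$ can do better, up to a constant factor.

**Proposition 13** *For infinitely many R, there is a root-leaf instance with unit bounds for which $(LPload)$ is feasible and every multicut has load $\Omega(\log R/\log\log R)$.*

**PROOF.** Take the complete f-ary tree of height f, in which the arcs leaving each inner vertex form one class. The vector $x_e=1/f$ is feasible. As in Proposition 3(b), every multicut contains a whole class, so it has load f. Since $f^{f-1}\le R\le f^f$, we have $f=\Theta(\log R/\log\log R)$. □

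## 4 Paths, cycles and stars

The other topologies considered in (3) behave quite differently from rooted trees. The arguments of this section are standard, and we give them to make the comparison precise.

**Proposition 14** *MinLoadMultiCut has a polynomial 2-approximation algorithm in stars, paths and cycles, directed or not.*

**PROOF.** As in Corollary 12, we may assume that some multicut satisfies given integer bounds $p_j\ge0$. It suffices to find a multicut satisfying the bounds $2p_j$. For stars and paths, let x be a solution of $(LPload)$.

In a star, each $P_i$ has at most two edges. We cut the edges with $x_e\ge1/2$.

In a path, we lay the edges out consecutively from 0, giving e the length $2x_e$. A *window* is an interval $[a,a+1)$, with a an integer, that is contained in this layout. Each $P_i$ contains a window. The lengths of the overlaps define a fractional assignment of the windows to the edges, in which class $E_j$ receives at most $2p_j$. By the integrality of network flows, we can assign each window to one edge overlapping it, within the same bounds. The assigned edges form a multicut.

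In a cycle, following (3), we try each edge as a member of the multicut. We delete it, decrease the bound of its class by one, and solve the resulting instance in a path. □

**Proposition 15** *In paths with unit bounds, it is $\mathcal{NP}$-complete to decide whether there is a multicut of load at most 1. Hence the ratio 2 is optimal in paths, unless $\mathcal P=\mathcal{NP}$.*

**PROOF.** We reduce from the satisfiability problem in which each variable occurs at most three times (17). After removing pure literals and negating some variables, each variable occurs once negatively and once or twice positively.

For each variable y, the path has three consecutive edges $a_y,b_y,c_y$, and there are two pairs, with paths $\{a_y,b_y\}$ and $\{b_y,c_y\}$. For each clause, it has a further subpath with one edge per literal, and the two ends of this subpath form a pair. The edge $b_y$ forms a class with the negative occurrence of y. The edge $a_y$ forms a class with the first positive occurrence, and $c_y$ with the second one, if any.

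Given a satisfying assignment, we cut $b_y$ if y is true, and $a_y$ and $c_y$ otherwise. We also cut one true literal in each clause. This is a multicut of load 1.

Conversely, given a multicut of load at most 1, we set y to true if and only if $b_y$ is cut. If the negative occurrence of y is cut, then $b_y$ is not, so y is false. If a positive occurrence is cut, then $a_y$ or $c_y$ is not, so $b_y$ is cut and y is true. Every clause contains a cut literal and is therefore satisfied. □

## 5 Conclusion

We have measured by how much a polynomial algorithm must exceed disjoint cardinality constraints on a multicut, when their number R is part of the input. A factor 2 suffices in paths, cycles and stars. In trees, unless $\mathcal P=\mathcal{NP}$, the best factor is $(\log R)^{1-o(1)}$, and this is already so when the root must be separated from the leaves.

The lower-order terms remain open. Under the assumption of Theorem 9, our bounds differ by a factor $O(\log\log R)$ in directed and undirected trees, and by a factor $O((\log\log R)^2)$ on root-leaf instances. By Proposition 13, an asymptotically better algorithm would have to rely on more than the feasibility of $(LPload)$.
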